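# Optimal recovery of cyclic triads in paired comparison data

Claude

*Autonomous unpublished manuscript*

## Abstract

Departures from transitivity in paired comparison data can be described by a sparse set of cyclic triads. Singh and Davidov proposed a method for selecting these triads and studied its consistency for a fixed number of items. This paper determines how many comparisons the task requires. We consider edge-disjoint triads that create no further directed triangle. For every number of items $K$, model size $s$ and error probability $\delta\le1/2$, the minimax signal-to-noise ratio for exact recovery is

$$\sqrt{2\log(K^3/\delta)}+\sqrt{2\log(\min\{s,K^{3/2}\}/\delta)},$$

up to an additive absolute constant. Thus the problem stops getting harder at $s=K^{3/2}$. Up to that point the threshold is attained by a linear program that requires neither the model size nor the signal strength. For fixed $K$ we obtain the optimal error exponent.

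## 1 Introduction

Paired comparison data (PCD) are usually summarized by one merit per item. Such a summary cannot describe three items that beat one another in a circle. When circular patterns are present, it is natural to ask which triples produce them and how much data are needed to find these triples.

Suppose that each pair among $K\ge3$ items is compared $n_{ij}\ge 1$ times, with outcomes

$$Y_{ijk}=\nu_{ij}+\epsilon_{ijk},\qquad i<j,\quad k=1,\dots,n_{ij}. \tag{1}$$

Put $\nu_{ji}=-\nu_{ij}$ and $m=\min n_{ij}$. Unless stated otherwise, the errors are independent and satisfy $\mathbb E e^{\lambda\epsilon_{ijk}}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda$, with $\sigma$ known. The profile $\nu$ is the orthogonal sum of a linear and a cyclic component (Jiang et al., 2011), and the latter is a combination of cyclic triads.

Singh and Davidov (2024), henceforth SD, call a sparsest such combination a minimal model, and estimate it by forward tick-based selection (FTBS). Their main result, Theorem 3.3, concerns fixed $K$. It states that the selected model contains the truth with probability tending to one, exponentially fast for sub-Gaussian errors. It also states, without a rate, that recovery is exact when the triads are edge-disjoint. The proof of this last assertion uses the property that the edges of the model form no additional triangle. Example 2.1 shows that the assertion fails without this property.

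Related work addresses other questions. Singh and Davidov (2026) test for the presence of cyclicality, Okahara et al. (2026) take a Bayesian approach, and Hoppe and Schaub (2023) approximate edge flows by a few cycles. For an orthogonal dictionary, the limits of exact selection are well understood (Butucea et al., 2018, 2023). The triad dictionary, however, has order $K^3$ elements in a space of dimension of order $K^2$. For planted structures in weighted graphs and hypergraphs, Bagaria et al. (2020) treat Hamiltonian cycles, Villani and Yang (2026) treat matchings, and Hou and Liu (2026) obtain general thresholds for almost exact recovery. We are not aware of an earlier threshold for the exact recovery of cyclic triads.

This paper makes three contributions.

1. We find the minimax recovery threshold, up to an additive constant, simultaneously for all $K$, $s$ and $\delta\le 1/2$. The class of models is strictly larger than the one covered by the exact recovery argument of SD.
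2. We show that a linear program attains the threshold when $s\le K^{3/2}$, and attains the optimal error exponent when $K$ is fixed.
3. We show that the threshold saturates at $s=K^{3/2}$. With no restriction on $s$, the necessary and sufficient number of comparisons per pair is $(3+2\sqrt2+o(1))(\sigma/a)^2\log K$, where $a$ bounds the coefficients from below.

Section 2 describes the models. Section 3 presents the procedures and their guarantees, and Section 4 discusses what remains open. All proofs appear in the Supplement.

## 2 Cyclic triads and minimal models

### 2.1 Linear and cyclic components

An *edge* is an unordered pair of items and an *arc* is an ordered pair. A profile is evaluated on arcs, and changes sign when an arc is reversed. A *triad* $t=(i,j,k)$ is the set of arcs $\{ij,jk,ki\}$, so each triple of items carries two triads. The profile $c_t$ equals $1$ on the arcs of $t$ and vanishes on all other edges.

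Let $\mathcal L$ be the space of profiles $\nu_{ij}=\mu_i-\mu_j$. Its orthogonal complement $\mathcal C$ in $\mathbb R^{K(K-1)/2}$ is spanned by the $c_t$. Write $\nu_{\rm cyclic}$ for the projection of $\nu$ on $\mathcal C$. A *minimal model* is a smallest set $T$ for which

$$\nu_{\rm cyclic}=\sum_{t\in T}\gamma_tc_t,\qquad \gamma_t>0. \tag{2}$$

As in SD, the target $\mathcal S$ is the space spanned by $\mathcal L$ and all minimal models.

### 2.2 Clean models

Let $\mathcal A(T)$ denote the union of the arcs of the triads in $T$.

**Definition 2.1.** A set $T$ is *clean* if its triads are edge-disjoint and every triad contained in $\mathcal A(T)$ belongs to $T$. The class $\Theta(K,s,a)$ consists of all profiles that satisfy (2) with $T$ clean, $|T|\le s$ and all $\gamma_t\ge a$, where $a>0$.

**Proposition 2.1.** *A clean set has at most $K^2/6$ triads and is determined by its arcs. Its subsets are clean. If (2) holds with $T$ clean, then $T$ is the unique minimal model.*

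The merits are unrestricted, and the coefficients may be unequal and arbitrarily large. A union bound over pairs and triples of triads shows that $o(K)$ uniformly chosen triads form a clean set with probability tending to one. Clean sets with $K^{2-o(1)}$ triads also exist (Ruzsa and Szemerédi, 1978).

**Example 2.1.** Scenario II of SD is $\nu_{\rm cyclic}=c_{(1,4,5)}+c_{(2,6,5)}+c_{(3,4,6)}$. The only additional triangle has arcs $45$, $46$ and $65$. It is not directed, so the model is clean.

FTBS places a tick on each edge where $\nu_{\rm cyclic}$ is found to be nonzero. Its first enlargement of $\mathcal L$ spans all triads with three ticks. With probability tending to one these include $(4,5,6)$, although $c_{(4,5,6)}\notin\mathcal S$. Hence the unpruned FTBS treated in SD's theorem satisfies $\mathbb P(\widehat{\mathcal S}=\mathcal S)\to0$ here.

The next example shows that edge-disjointness alone does not allow a uniform guarantee for any method.

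**Example 2.2.** Let

$$T=\{(1,3,5),(1,4,6),(2,3,6),(2,4,5)\},\qquad T'=\{(1,3,6),(1,4,5),(2,3,5),(2,4,6)\}.$$

Both sets are edge-disjoint, and $\mathcal A(T)=\mathcal A(T')$. In each set give one triad the coefficient $a+\eta$, with $\eta>0$, and the others the coefficient $a$. The resulting profiles have unique minimal models $T$ and $T'$, with different spans. Their distance is at most $\sqrt6\eta$, so no sample size distinguishes them for all $\eta$.

## 3 Model selection

### 3.1 The recovery threshold

Define

$$\rho=\frac{a\sqrt{3m}}{\sigma},\qquad \rho^*(K,s,\delta)=\sqrt{2\log\frac{K^3}{\delta}}+\sqrt{2\log\frac{\min\{s,K^{3/2}\}}{\delta}}.$$

**Theorem 3.1.** *There is an absolute constant $C$ such that the following statements hold for all integers $K\ge3$, $s\ge1$ and all $\delta\in(0,1/2]$.*

*(i) If $\rho\ge\rho^*(K,s,\delta)+C$, there is a selector with $\mathbb P_\nu(\widehat{\mathcal S}\ne\mathcal S)\le\delta$ for every $\nu\in\Theta(K,s,a)$. It runs in polynomial time when $s\le K^{3/2}$.*

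*(ii) Suppose that the errors are $\mathcal N(0,\sigma^2)$ and $n_{ij}=m$. If $\rho\le\rho^*(K,s,\delta)-C$, every selector satisfies*

$$\sup_{\nu\in\Theta(K,s,a)}\mathbb P_\nu(\widehat{\mathcal S}\ne\mathcal S)>\delta.$$

*This supremum tends to one if $K\to\infty$ and $\rho-\rho^*(K,s,1/2)\to-\infty$.*

For fixed $K$, Theorem 3.1 shows that the Gaussian minimax probability of selecting a wrong model is $\exp\{-3a^2m/(8\sigma^2)+O(\sqrt m)\}$. For fixed $\delta$, $K\to\infty$ and $s=K^{\vartheta+o(1)}$, the critical number of comparisons per pair is

$$m=(2+o(1))\Big(1+\sqrt{\min\{\vartheta,3/2\}/3}\Big)^2\,\frac{\sigma^2}{a^2}\log K.$$

The exact recovery argument of SD requires every edge to be classified correctly. A union bound guarantees this with the constant $2(\sqrt2+\sqrt\vartheta)^2$, which is at least twice the optimal one.

| $\vartheta$ | $0$ | $1$ | $3/2$ | $2$ |
|---|---|---|---|---|
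| Optimal constant | 2 | 4.98 | 5.83 | 5.83 |
| Edgewise union bound | 4 | 11.66 | 13.93 | 16 |

Part (i) is obtained from two procedures. Both use

$$X=\frac{\sqrt m}{\sigma}\,\widehat\nu_{\rm cyclic},$$

where $\widehat\nu_{\rm cyclic}$ is the projection on $\mathcal C$ of the vector of edgewise sample means. Both return a set $\widehat T$, and $\widehat{\mathcal S}$ is the span of $\mathcal L$ and $\{c_t:t\in\widehat T\}$.

### 3.2 Selection by triad packing

A false triad that shares two arcs with the model may fit the data better than some true triads. We therefore let the triads compete for arcs, under linear constraints that express cleanliness. Let $C_0$ be a sufficiently large absolute constant and put $h=\sqrt{2\log(K^3/\delta)}+C_0$.

**Clean Triad Packing (CTP)**

1. Greedily choose a maximal arc-disjoint family among the triads with $\sum_{e\in t}X_e>\sqrt3h$. Let $\widehat s$ be its size. If $\widehat s=0$, return the empty set.
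2. Put $\bar s=\min\{3\widehat s,K^2\}$ and
$$\ell=\sqrt{2\log(\bar s/\delta)}+C_0,\qquad u=\frac{h+\ell}{\sqrt3},\qquad D_t=\sum_{e\in t}(u-X_e)_+^2.$$
Call $t$ a *candidate* if $D_t<\ell^2$.
3. Assign a variable $p_t\ge0$ to each candidate and write $P_e=\sum_{t\ni e}p_t$. Maximize $\sum_t(\ell^2-D_t)p_t$ subject to
$$P_e\le1\ \text{ for all arcs }e,\qquad \sum_{e\in t}P_e\le2+p_t\ \text{ for all candidates }t. \tag{3}$$
4. Return $\widehat T=\{t:p_t>1/2\}$.

**Theorem 3.2.** *There is an absolute constant $C$ such that CTP satisfies $\mathbb P_\nu(\widehat T\ne T)\le\delta$ on $\Theta(K,s,a)$ whenever*

$$\rho\ge\sqrt{2\log(K^3/\delta)}+\sqrt{2\log(s/\delta)}+C.$$

The program has $O(K^3)$ variables and constraints, and it uses neither $s$ nor $a$.

A routine addition provides a guarantee outside the clean class. Say that a set $U$ of triads *passes* if the residual of $X$, after projection on ${\rm span}\{c_t:t\in U\}$, has maximum norm at most $h$. *Completed CTP* keeps $\widehat T$ if it is clean and passes. Otherwise it carries out a best subset search and returns the span of $\mathcal L$ and all smallest passing sets.

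**Proposition 3.1.** *Completed CTP retains the guarantee of Theorem 3.2. Further, fix $K$ and any profile $\nu$, and let $m\to\infty$ and $\delta\to0$ with $\log(1/\delta)=o(m)$. Then $\mathbb P(\nu\notin\widehat{\mathcal S})$ decays exponentially in $m$, and $\mathbb P(\widehat{\mathcal S}=\mathcal S)\to1$. The last conclusion also holds for IID errors with mean zero and finite variance.*

Thus completed CTP has all the properties asserted in SD's Theorem 3.3, with no condition on the triads.

### 3.3 Sequential selection for dense models

For $s>K^{3/2}$, cleanliness makes the unseen triads partly predictable from those already found. Fix an ordering of all triads. A *flagging rule* decides whether to flag each triad, knowing only which earlier triads belong to $T$.

**Lemma 3.1.** *For each integer $1\le j\le K^2/6$ there is a flagging rule such that, for every clean $T$, fewer than $j$ triads of $T$ are unflagged and at most $1+3K^6j^{-2}\log(K^2/j)$ triads are flagged in total.*

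The rule is an asymmetric halving algorithm in the spirit of Littlestone (1988) and Helmbold et al. (2000). Its analysis uses the fingerprint idea of the container method, which goes back to Kleitman and Winston (1982). The trade-off between $j$ and $K^6/j^2$, and the resulting scale $K^{3/2}$, appear in the containers of Nie et al. (2020) for triangle-free triple systems.

Put $j_r=\lceil2^rK^{3/2}\rceil$, and let $R$ be the least $r\ge0$ with $j_r>K^2/6$. The *level* of a triad is the least $r<R$ for which rule $j_r$ does not flag it. If there is no such $r$, its level is $R$. With $\delta'=\delta/\log^2K$ and a sufficiently large absolute constant $C_2$, set

$$x_r=\log\frac{2^rK^{3/2}}{\delta'},\qquad y_r=\log\frac{4^{-r}K^3}{\delta'},\qquad u_0=\frac{\sqrt{2x_0}+\sqrt{2y_0}}{\sqrt3},\qquad \bar u=u_0+2C_2.$$

For a clean set $T'$, define the misfit of an arc by

$$d_{T'}(e)=\begin{cases}(\bar u-X_e)_+,&e\in\mathcal A(T'),\\ (X_e)_+,&e\notin\mathcal A(T').\end{cases}$$

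A *chain from $t$* is a list $U$ of at most eight distinct triads, beginning with $t$, in which each later triad shares an arc with an earlier one. A later triad is *free* relative to $T'$ if it is not in $T'$ and only one of its arcs occurs earlier in the list.

We say that $T'$ *fits at $t$ at level $r$* if $X_e>0$ on $\mathcal A(T')$ and every chain $U$ from $t$ satisfies

$$\Big(\sum_{e\in\mathcal A(U)}d_{T'}(e)^2\Big)^{1/2}\le\sqrt{2(z+k\log K)}+C_2. \tag{4}$$

Here $k$ is the number of free triads of $U$, and $z=x_r$ if $t\in T'$, while $z=y_r$ otherwise.

**Sequential Triad Selection (STS)**

1. Take the next triad $t$. Compute its level, treating all earlier decisions as correct.
2. Include $t$ in $\widehat T$ if some clean set containing $t$ fits at $t$ at that level.
3. Repeat until all triads have been examined.

**Theorem 3.3.** *There is an absolute constant $C$ such that, for every $s$, STS satisfies $\mathbb P_\nu(\widehat T\ne T)\le\delta$ on $\Theta(K,s,a)$ whenever*

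$$\rho\ge\sqrt{2\log(K^3/\delta)}+\sqrt{2\log(K^{3/2}/\delta)}+C.$$

Theorem 3.3 establishes the saturation of the threshold. STS searches over clean sets and is not a polynomial-time procedure.

## 4 Discussion

Up to $K^{3/2}$ triads, the threshold has the same form as for selecting $s$ out of $K^3$ orthogonal vectors. On clean models, the dependence in the dictionary therefore costs at most an additive constant. Beyond that size, the constraints among triads make the problem easier than its orthogonal counterpart.

Several questions remain. We do not know whether the saturated threshold can be attained in polynomial time. Since $|T|\le K^2/6$, CTP needs asymptotically at most $2(1+\sqrt{2/3})^2/(3+2\sqrt2)<1.14$ times the optimal number of comparisons. The absolute constants in the proofs are large, so practical use would require separate calibration. Uniform guarantees for overlapping triads, unknown $\sigma$ and incomplete comparison graphs are not addressed here.

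---

# Supplement

## A Proofs

Write $X=f+Z$, where $f=\sqrt m\,\nu_{\rm cyclic}/\sigma$. On $\Theta(K,s,a)$ we have $f_e\ge\rho/\sqrt3$ for $e\in\mathcal A(T)$. An arc is *null* if its edge is not used by $T$, and $f$ vanishes on null arcs.

Since a projection is a contraction, $\mathbb Ee^{\langle v,Z\rangle}\le e^{\|v\|^2/2}$ for all $v$. By Hsu et al. (2012, Theorem 2.1), a vector in $\mathbb R^n$ with this property has squared norm exceeding $n+2\sqrt{ny}+2y$ with probability at most $e^{-y}$. Consequently, for every fixed set $E$ of edges,

$$\mathbb P\big(\|Z_E\|>\sqrt{|E|}+\sqrt{2y}\big)\le e^{-y}. \tag{A.1}$$

For a collection $H$ of triads, $Z_H$ denotes the restriction of $Z$ to their edges, each counted once.

### Proof of Proposition 2.1

Edge-disjointness gives the bound on the size. By definition, $T$ is the set of triads contained in $\mathcal A(T)$. If $T'\subset T$ and $t\subset\mathcal A(T')$, then $t\in T$, and disjointness forces $t\in T'$.

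The profile (2) is nonzero on exactly $3|T|$ edges. A representation by at most $|T|$ triads must therefore consist of exactly $|T|$ edge-disjoint triads. Their coefficients are positive, so their arcs lie in $\mathcal A(T)$. Hence they belong to $T$. ∎

### Proof of Theorem 3.2

We decompose a feasible departure from the truth into simple configurations and show that each one lowers the objective. This general strategy was used by Bagaria et al. (2020) for Hamiltonian cycles.

A *link* is a triad with two arcs in $\mathcal A(T)$ and one null arc. A *pendant* is a triad with one arc in $\mathcal A(T)$ and two null arcs. Write $w\sim t$ when a link or pendant $w$ shares an arc with $t\in T$.

This defines a deterministic multigraph with vertex set $T$. A link joins two distinct vertices, and a pendant is a half-edge at one vertex. Two parallel links count as a cycle. We will use the following fact.

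**(F)** *Distinct links or pendants at the same vertex have no null arc in common.*

Indeed, if $w$ shares the arc $ij$ with $t$, its other arcs are $jk$ and $ki$ for some item $k$ outside $t$. Given $t$, either of these arcs determines $i$, $j$ and $k$.

A *configuration* $H$ is a connected subgraph. Let $\xi(H)$ be its number of pendants plus its cyclomatic number, so that

$$\xi(H)=\#\{\text{links and pendants}\}-\#\{\text{vertices}\}+1.$$

The following lemma is a variant of the description of alternating cones in Bhattacharya et al. (2007).

**Lemma A.1.** *For any such multigraph, consider the cone of nonnegative vectors $(\beta_t,p_w)$ satisfying*

$$p_w\le\beta_t\quad(w\sim t),\qquad \sum_{w\sim t}p_w\le2\beta_t. \tag{A.2}$$

*Each extreme ray is spanned by a vector of one of two types.*

*(a) $\mathbf 1_H$, where $H$ is a cycle, or a path with a pendant at none, one or both of its extremities. The path may be a single vertex.*

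*(b) $\mathbf 1_H+\mathbf 1_{H'}$, where $H'$ is a path as in (a), and $H$ is obtained by attaching a cycle at one or two pendant-free extremities. The cycles are vertex-disjoint and the attachment vertices have degree three.*

**Proof.** The support $H$ of an extreme ray is connected. Suppose it is not an isolated vertex. Let it have $n$ vertices, of which $n_1$ have degree one. Restrict all constraints to the $2n+\xi-1$ coordinates of $H$.

The tight constraints at a vertex $t$ have rank at most two, and rank at most one if $t$ has degree one. Rank two requires that, for some $w\sim t$,

$$p_w=\beta_t=\sum_{w'\sim t,\ w'\ne w}p_{w'}. \tag{A.3}$$

Extremality requires total rank $2n+\xi-2$. Hence $\xi+n_1\le2$.

If $\xi+n_1\le1$, then $H$ is a cycle. All vertices but at most one have rank two, and the remaining vertex has a tight constraint. So all coordinates are equal.

If $\xi+n_1=2$, every vertex has its maximal rank. Coordinates are then constant along stretches of vertices of degree at most two. The possible shapes are the paths in (a), the shapes in (b), two cycles with one common vertex, and three internally disjoint paths between two vertices.

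The two links of an attached cycle at its attachment vertex have equal weights, so neither can be $w$ in (A.3). This forces the weights in (b) and excludes the third shape. In the fourth shape the paths have weights $x$, $y$ and $x+y$. The vector is then a positive combination of two cycles and is not extreme. ∎

We now prove the theorem. By monotonicity, we may take $s=|T|$ when $T\ne\emptyset$.

**Step 1: a good event.** An *exploration* of a configuration starts at a vertex and adds its links and pendants one at a time, each at a vertex already reached. An addition is *charged* if none of its null arcs has appeared before and it is not a link between two reached vertices.

Put $c=0.005^2$ and $n_0=\lceil14/c\rceil+2$, and consider explorations with at most $n_0$ additions. A charged link can be chosen in $O(\min\{s,K\})$ ways and a charged pendant in $O(K)$ ways. By (F), and because two vertices are joined by at most nine links, any other addition can be chosen in $O(1)$ ways. There are thus $O(s\min\{s,K\}^{N_1}K^{N_2})$ explorations with $N_1$ charged links and $N_2$ charged pendants.

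By (A.1) and a union bound, the following hold with probability at least $1-\delta$ when $C_0\ge4$. First,

$$\|Z_t\|<h\ \text{ for all triads }t,\qquad \|Z_t\|<\sqrt{2\log(s/\delta)}+C_0\ \text{ for }t\in T. \tag{A.4}$$

Second, for all the explorations above,

$$\|Z_H\|\le\sqrt{2\log(s/\delta)+2N_1\log\min\{s,K\}+2N_2\log K}+C_1, \tag{A.5}$$

where the absolute constant $C_1$ does not depend on $C_0$. The rest of the proof is deterministic on this event.

By (A.4), every triad eligible in step 1 of CTP meets $\mathcal A(T)$. Hence $\widehat s\le3|T|$, which also settles the case $T=\emptyset$. Take $C=2C_0+3$. Then every triad of $T$ is eligible, and maximality gives $3\widehat s\ge s$. Therefore $s\le\bar s\le9s$ and $\rho\ge h+\ell$. In particular, $f_e\ge u$ on $\mathcal A(T)$, and

$$D_t\le\|Z_t\|^2<\ell^2\qquad(t\in T). \tag{A.6}$$

**Step 2: the candidates.** Put

$$\tau=\frac h{\sqrt3},\qquad \theta=\frac{\ell^2}{\tau^2}\in(0,3),\qquad \alpha=\frac{u^2}{2\tau^2}=\frac12\Big(1+\sqrt{\theta/3}\Big)^2.$$

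Every arc of a candidate satisfies

$$X_e>u-\ell\ge\tau/4. \tag{A.7}$$

So candidates never use opposite arcs. By (A.6) the triads of $T$ are candidates, so every arc of a candidate is null or lies in $\mathcal A(T)$. A candidate with three null arcs would have $\|Z_t\|>\sqrt3u-\ell=h$, contrary to (A.4). Since $T$ is clean, every false candidate is therefore a link or a pendant.

If $\theta\le3/5$, no pendant is a candidate. Otherwise the noise on its two null arcs would have norm exceeding $\sqrt2u-\ell$, and (A.5) would give

$$\sqrt2+\sqrt{2\theta/3}-\sqrt\theta-\sqrt{1+\theta}\le C_1/\tau.$$

The left side decreases in $\theta$ and exceeds $0.007$ at $\theta=3/5$. This is impossible for large $C_0$.

From now on, configurations consist of candidates. Define

$$\kappa=\begin{cases}\theta,&\theta\le3/5,\\ \min\{1,3-\theta\},&\theta>3/5.\end{cases}$$

We have $2\log(s/\delta)\le\theta\tau^2$ and $2\log K\le\min\{\tau^2,h^2-\ell^2\}$. Put $\varepsilon=0.01$. For large $C_0$, (A.5) implies that an exploration with at most $n_0$ additions, $N$ of them charged, satisfies

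$$\|Z_H\|^2\le\tau^2(\theta+\kappa N+\varepsilon). \tag{A.8}$$

We also need the fact that each of the quantities

$$\begin{gathered}\alpha-\kappa,\qquad 2\alpha-\kappa-\theta,\qquad \tfrac83\alpha-2\kappa-\theta,\\ \tfrac{10}3\alpha-\kappa-2\theta,\qquad \tfrac{11}3\alpha-2\kappa-2\theta,\qquad 5\alpha-4\kappa-2\theta\end{gathered} \tag{A.9}$$

exceeds $0.03$. Each is concave in $\theta$ on $[0,3/5]$, on $(3/5,2]$ and on $[2,3]$, so it suffices to check the endpoints. Their values, rounded down and listed in the order of (A.9), are as follows.

| $(\theta,\kappa)$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $(0,0)$ | 0.5 | 1 | 1.33 | 1.66 | 1.83 | 2.5 |
| $(3/5,3/5)$ | 0.44 | 0.89 | 0.99 | 1.69 | 1.43 | 1.63 |
| $(3/5,1)$ | 0.047 | 0.49 | 0.19 | 1.29 | 0.63 | 0.036 |
| $(2,1)$ | 0.64 | 0.29 | 0.39 | 0.49 | 0.049 | 0.24 |
| $(3,0)$ | 2 | 1 | 2.33 | 0.66 | 1.33 | 4 |

**Step 3: reduction to configurations.** The vector $\mathbf 1_T$ satisfies (3), because $T$ is clean. For any feasible $p$, put $\beta_t=1-p_t$ for $t\in T$. The constraints (3) at $t$ and at its arcs imply (A.2). The objective at $p$ minus the objective at $\mathbf 1_T$ is

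$$\sum_{w\notin T}(\ell^2-D_w)p_w-\sum_{t\in T}(\ell^2-D_t)\beta_t.$$

It suffices to show that this linear form is negative on the vectors of Lemma A.1. Its value on $\mathbf 1_H$ is

$$G(H)=\theta\tau^2(\xi(H)-1)+\Delta(H),\qquad \Delta(H)=\sum_{t\in H}D_t-\sum_{w\in H}D_w,$$

where $t$ ranges over vertices and $w$ over links and pendants. For an isolated vertex, $G<0$ by (A.6).

Suppose that $H$ has at most $n_0$ links and pendants. Let it have $q$ distinct null arcs, and let the null arc $g$ occur $r_g$ times. These arcs lie on distinct edges by (A.7). Hence (A.6) and (A.8) give

$$\Delta(H)\le\tau^2(\theta+\kappa N+\varepsilon)-\sum_g\big\{Z_g^2+r_g(u-Z_g)_+^2\big\}. \tag{A.10}$$

Now $z^2+r(u-z)_+^2\ge u^2r/(r+1)$ for all real $z$. Writing $\phi=q-N$ and $\psi=\sum_g(r_g-1)/(r_g+1)$, we obtain

$$G(H)/\tau^2\le\theta\xi-(\alpha-\kappa)q-\kappa\phi-\alpha\psi+\varepsilon. \tag{A.11}$$

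Each charged addition introduces a null arc, so $\phi\ge0$. An addition that introduces a null arc contributes at least one to $\phi$ if it is a pendant or closes a cycle.

**Step 4: short configurations.** Let $H$ be a shape from Lemma A.1 with between $1$ and $n_0$ links and pendants. Call its pendants and cycles its *ends*. There are $\xi\le2$ ends. Each contains at least two distinct null arcs, by (F) in the case of a cycle. Two choices of exploration will be used.

- **(E1)** If some null arc occurs exactly once within an end, we can achieve $\phi\ge1$. Explore that end first, and if it is a cycle, close it with the link containing that arc. This applies to every pendant.
- **(E2)** If there are two ends and each contains a null arc with $r_g=1$, we can achieve $\phi\ge2$. For each end that is a cycle, postpone the link containing that arc until the end of the exploration.

In the following cases, (A.11) and (A.9) give $G(H)<0$.

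1. $\xi=0$. Then $q\ge1$, so $G/\tau^2\le-(\alpha-\kappa)+\varepsilon$.
2. $\xi=1$ and (E1) applies. Then $q\ge2$ and $\phi\ge1$, so $G/\tau^2\le\theta-2\alpha+\kappa+\varepsilon$.
3. $\xi=1$ and (E1) does not apply. Then $q\ge2$ and $\psi\ge2/3$, so $G/\tau^2\le\theta-\frac83\alpha+2\kappa+\varepsilon$.

When $\xi=2$ we have $q\ge3$. Indeed, two pendants share at most one arc, and if there is a cycle, (F) applies at its attachment vertex.

4. (E2) applies and $q\ge4$. Then $G/\tau^2\le2\theta-4\alpha+2\kappa+\varepsilon$.
5. (E2) applies and $q=3$. The third arc lies in both ends, so $\psi\ge1/3$ and $G/\tau^2\le2\theta-\frac{10}3\alpha+\kappa+\varepsilon$.
6. $\xi=2$, (E1) applies and (E2) does not. All null arcs of some end have $r_g\ge2$, so $\psi\ge2/3$ and $G/\tau^2\le2\theta-\frac{11}3\alpha+2\kappa+\varepsilon$.

These cases cover all shapes of type (a). They also give $G(H)+G(H')<0$ for type (b), except when both ends are cycles and each of their null arcs is repeated within its own cycle.

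In that last case, either three arcs have $r_g\ge2$ or two arcs have $r_g\ge4$. Thus $\psi\ge1$. The path $H'$ contains a link, so case 1 applies to it. Adding the two bounds,

$$\{G(H)+G(H')\}/\tau^2\le2\theta-5\alpha+4\kappa+2\varepsilon<0.$$

**Step 5: long configurations.** Apply (A.8) to a single link with null arc $g$. By (A.9), $Z_g^2\le u^2-0.02\tau^2$. Since $u\le2\tau$, this gives $u-Z_g\ge0.005\tau$. Consequently

$$Z_g^2+r_g(u-Z_g)_+^2\ge\tau^2\{\alpha+c(r_g-1)\}.$$

For a path with $k\le n_0$ links, (A.10) and $N\le q$ now yield $\Delta\le\tau^2(4-ck)$.

An arbitrary path with $k$ links can be cut into at most $1+ck/8$ paths with at most $\lceil8/c\rceil$ links each. Counting the shared vertices twice can only increase $\Delta$. Therefore every path satisfies $\Delta\le\tau^2(4-ck/2)$.

Each shape $H$ in Lemma A.1 has a path through all its vertices that omits at most two links or pendants. If $H$ has more than $n_0$ links and pendants, this path has $k>14/c$. As $D_w\ge0$,

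$$G(H)\le\tau^2(\theta+4-ck/2)<0.$$

Together with Step 4, this shows that the linear form is negative on every extreme ray. Hence $\mathbf 1_T$ is the unique maximizer. ∎

### Proof of Proposition 3.1

On the event (A.4) the set $T$ passes, which proves the first claim.

Now fix $K$ and $\nu$. Then $h\to\infty$, $h=o(\sqrt m)$ and $\|Z\|=O_P(1)$. There is $c'>0$ such that every span of triads that does not contain $f$ is at distance at least $c'\sqrt m$ from $f$. Such a set can pass only if $\|Z\|\ge c'\sqrt m-Kh$. By (A.1) this has exponentially small probability. The output always contains the span of a passing set, which proves the second claim.

With probability tending to one, $\|Z\|\le h/(4\sqrt3)$. For large $m$, the passing sets are then exactly those whose span contains $f$, so the best subset search returns $\mathcal S$. If instead $\widehat T$ is clean and passes, then $f$ is a combination of its triads, with positive coefficients by (A.7). Proposition 2.1 again gives $\widehat{\mathcal S}=\mathcal S$. This paragraph uses only finite variance. ∎

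### Proof of Lemma 3.1

Put $p=(j/K^2)^3$. Maintain a family $\mathcal F$, initially consisting of all clean sets of size $j$. A clean set is determined by its arcs, so initially

$$|\mathcal F|\le\binom{K^2}{3j}\le p^{-j}.$$

Flag $t$ if $\mathcal F$ is nonempty and at least a fraction $p$ of its members contain $t$. If $t$ is unflagged and belongs to $T$, retain only the members containing $t$. In all other cases, retain only the members not containing $t$.

Each flag multiplies $|\mathcal F|$ by at most $1-p$. So there are at most $1+jp^{-1}\log(1/p)$ flags, which is the stated bound.

Suppose that $T$ has at least $j$ unflagged triads. The first $j$ of them form a clean set. This set remains in $\mathcal F$ through the update at which its last member is processed. Each of these $j$ triads multiplies $|\mathcal F|$ by less than $p$, so at that point $1\le|\mathcal F|<p^jp^{-j}=1$, a contradiction. ∎

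### Proof of Theorem 3.3

As in the analysis of successive cancellation decoding (Arıkan, 2009), we compute all levels from the true set $T$. They are then deterministic. If every decision is correct at these levels, induction shows that STS uses the same levels and returns $T$.

Write $L=\log K$ and $x=\log(1/\delta')$. Since $\log L/\sqrt L$ is bounded, the signal condition gives $f_e\ge\bar u$ on $\mathcal A(T)$ when $C$ is large. We have

$$\sqrt{x_r}+\sqrt{y_r}\le\sqrt{x_0}+\sqrt{y_0},\qquad x_r+y_r\le4.5L+2x,\qquad u_0^2/4\ge1.45L+x/2. \tag{A.12}$$

The first inequality follows by differentiating in $r$, because $y_r\le4x_r$. The second is immediate. The third follows from $\sqrt{x_0y_0}\ge\sqrt{4.5}\,L+x$.

**Step 1: the truth fits everywhere.** We have $4^R\le K$ and $R+1\le2L$. By Lemma 3.1 and the bound $|T|<j_R$, level $r$ contains at most $2^rK^{3/2}$ triads of $T$. It contains at most $7\cdot4^{-r}K^3L$ triads in all. Writing $r(t)$ for the level of $t$, we obtain

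$$\sum_{t\in T}e^{-x_{r(t)}}+\sum_{t\notin T}e^{-y_{r(t)}}\le2L(1+7L)\delta'\le16\delta. \tag{A.13}$$

The probability that $X_e\le0$ for some $e\in\mathcal A(T)$ is at most $K^2e^{-\bar u^2/2}$. By (A.12) this is at most $\delta/2$. Outside this event, at most one of two opposite arcs has nonzero misfit $d_T$. Moreover, $d_T(e)\le|Z_e|$ for every arc. So the left side of (4), for $T'=T$, is at most $\|Z_U\|$.

There are $O(K^k)$ chains from $t$ with $k$ free triads relative to $T$, because a triad that is not free can be chosen in $O(1)$ ways. Each chain has at most 24 edges. By (A.1) and (A.13), for large $C_2$ the probability that some $\|Z_U\|$ exceeds the right side of (4) is at most $\delta/2$. Thus $T$ fits at every triad with probability at least $1-\delta$.

**Step 2: two sets that fit at $t$ agree on $t$.** Suppose that clean sets $T_1$ and $T_2$ both fit at $t$ at level $r$, and that $t\in T_1\setminus T_2$.

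Join two triads of $T_1\triangle T_2$ when they share an arc. This graph is simple and bipartite. Its degrees are at most two, since a triad whose three arcs lie in the other clean set belongs to that set. A triad of degree $d$ has exactly $3-d$ arcs in $\mathcal A(T_1)\triangle\mathcal A(T_2)$, and different triads contribute different such arcs.

The component of $t$ is a path or an even cycle. Let $U$ be this component if it has at most eight triads. Otherwise let $U$ consist of eight consecutive triads including $t$. Put $n=|U|$, and let $b$ be the number of arcs of $U$ in $\mathcal A(T_1)\triangle\mathcal A(T_2)$.

List $U$ as a chain from $t$, separately for each of the two sets, and let $k_1$ and $k_2$ be the numbers of free triads. Each triad of $U$ belongs to one of the sets, so $k_1+k_2\le n-1$. There are three cases.

- If $U$ is a whole path, then $b=n+2$, so $k_1+k_2\le b-3$.
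- If $U$ is a whole cycle, then $b=n\ge4$. For each $T_i$, place last a triad other than $t$ that is not in $T_i$. Two of its arcs occur earlier, so it is not free. Again $k_1+k_2\le b-3$.
- Otherwise $b\ge8$ and $k_1+k_2\le7$.

On each of the $b$ arcs, $d_{T_1}(e)+d_{T_2}(e)\ge\bar u$. The triangle inequality and (4) give

$$\bar u\sqrt b\le\sqrt{2(x_r+k_1L)}+\sqrt{2(y_r+k_2L)}+2C_2. \tag{A.14}$$

If $n=1$, then $b=3$ and $k_1=k_2=0$. By (A.12), the two square roots sum to at most $u_0\sqrt b$. If $n>1$, then $b\ge4$, and in all three cases (A.12) gives

$$x_r+y_r+(k_1+k_2)L\le b(1.45L+x/2)\le bu_0^2/4.$$

By the Cauchy–Schwarz inequality, the square roots again sum to at most $u_0\sqrt b$. Since $\bar u=u_0+2C_2$ and $b>1$, this contradicts (A.14).

Therefore, whenever $T$ fits at $t$, STS includes $t$ if and only if $t\in T$. ∎

### Proof of Theorem 3.1

Part (i) follows from Theorem 3.2 if $s\le K^{3/2}$ and from Theorem 3.3 otherwise. We prove part (ii).

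Let $\bar\Phi$ be the standard normal upper tail. For each $M\ge100$ there is $z=z(M)$ such that

$$\bar\Phi(y-z)\ge\min\{1-1/M,\ Me^{-y^2/2}\}\qquad(y\ge0). \tag{A.15}$$

For $y\le z/2$, the left side is at least $\bar\Phi(-z/2)$. For $y>z/2$, it is at least the normal density at $y-z/2+1$. Both bounds suffice when $z$ is large.

Assume first that $K\ge2M$. Put $s_0=\min\{s,\lfloor K^{3/2}/200\rfloor\}$ and $d=\lfloor\sqrt K\rfloor$.

**Step 1: a family of models.** Let $\mathcal F_j$ consist of the clean sets of $j$ triads in which every item lies in at most $d$ triads and every triad has the form $(i_1,i_2,i_3)$ with $i_1<i_2<i_3$. Distinct sets of this form have distinct spans.

Take $T\in\mathcal F_j$ with $j<s_0$. Call a pair of items *blocked* if it is joined by an arc or by a directed path of length two in $\mathcal A(T)$. There are at most $3j(1+d)\le0.03K^2$ blocked pairs. At most $3j/d\le0.03K$ items lie in $d$ triads.

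A triple that avoids these pairs and items can be added to $T$ to give a member of $\mathcal F_{j+1}$. Call the corresponding triad *addable*. The number of addable triads is at least

$$\binom K3-0.045K^3\ge K^3/10.$$

In particular, $\mathcal F_{s_0}$ is nonempty.

**Step 2: a prior.** Associate with $T$ the profile $a\sum_{t\in T}c_t$. Let $V$ be the vector of edgewise means multiplied by $\sqrt m/\sigma$. It is sufficient, and its coordinates are independent normal variables with variance one. Put $S_t=\langle V,c_t\rangle/\sqrt3$ and

$$h_0=\sqrt{2\log(K^3/\delta)}-\sqrt3z.$$

On $\mathcal F_{s_0-1}\cup\mathcal F_{s_0}$, take the prior proportional to $\exp\{-|T|(\rho h_0-\rho^2/2)\}$. The posterior odds of $T\cup\{t\}$ against $T$ equal $\exp\{\rho(S_t-h_0)\}$.

The Bayes rule therefore errs at $T\in\mathcal F_{s_0-1}$ whenever some addable $t$ has $S_t>h_0$. It errs at $T\in\mathcal F_{s_0}$ whenever some $t\in T$ has $S_t<h_0$.

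**Step 3: the two error probabilities.** For $T\in\mathcal F_{s_0-1}$, let $N$ count the addable triads whose three arcs all satisfy $V_e>h_0/\sqrt3$. By (A.15), each arc does so with probability $p\ge M\delta^{1/3}/K$. Thus $\mathbb EN\ge K^3p^3/10$. Each addable triad shares an edge with at most $3K$ others, so

$$\mathbb EN^2\le(\mathbb EN)^2+(1+3Kp^2)\,\mathbb EN.$$

The second moment inequality gives

$$\mathbb P(N>0)\ge\Big(1+\frac{10}{K^3p^3}+\frac{30}{K^2p}\Big)^{-1}\ge\frac{M\delta}{M\delta+40}. \tag{A.16}$$

Now let $T\in\mathcal F_{s_0}$, and suppose that

$$\rho\le\rho^*(K,s,\delta)-(1+\sqrt3)z-\sqrt{2\log400}.$$

Since $s_0\ge\min\{s,K^{3/2}\}/400$, we have $\rho-h_0\le\sqrt{2\log(s_0/\delta)}-z$. The scores $S_t$, $t\in T$, are independent $\mathcal N(\rho,1)$ variables. By (A.15), at least one falls below $h_0$ with probability at least $\min\{1-1/M,\,1-e^{-M\delta}\}$. This is no smaller than the right side of (A.16).

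The Bayes risk, and hence the maximal risk of every selector, is therefore at least $M\delta/(M\delta+40)$. For $M=100$ this exceeds $\delta$, which proves the first assertion when $K\ge200$. Taking $\delta=1/2$ and $M$ arbitrarily large proves the second assertion.

Finally, if $K<200$, then $\rho^*\le2\sqrt{2\log(1/\delta)}+O(1)$. Distinguishing $\nu=0$ from $\nu=ac_{(1,2,3)}$ entails a maximal error probability of at least $\bar\Phi(\rho/2)$. By (A.15), this exceeds $\delta$ when $\rho\le\rho^*-C$ and $C$ is large. ∎
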